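# Explicit Minimizers of the Generalized Cross-Validation Criterion over Cones of Penalty Matrices, and Conditions for Their Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara minimized the generalized cross-validation (GCV) criterion in closed form for generalized ridge regression, where each principal component has its own unrestricted ridge parameter. We extend this solution, for any number of responses, to every closed convex cone of standardized penalty matrices that is stable under nondecreasing functions vanishing at zero. Such cones allow grouped, order-restricted, nested and noncommuting penalties. We then prove converses, assuming positive residual degrees of freedom. For a nonnegative combination of finitely many arbitrary penalties, with at least as many responses as the rank of the design, our condition is necessary as well as sufficient for a piecewise rational solution. For one response, ordinary ridge regression is solvable by radicals if and only if the design has at most two distinct nonzero singular values. For one response and a design of full column rank, generalized ridge regression in a given orthonormal basis is solvable by radicals if and only if that basis consists of principal axes.

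**Key words:** Generalized cross-validation, Generalized ridge regression, Isotonic regression, Multiple penalties, Solvability by radicals.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a centered $n\times k$ design matrix of rank $m\ge1$. We fit the model
$$Y=1_n\mu'+X\Xi+\mathcal E$$
by adding $\operatorname{tr}(\Xi'S\Xi)$ to the residual sum of squares, where $S$ is positive semidefinite. Ridge regression (RR) takes $S=\theta I$. Generalized ridge regression (GRR) takes $S=Q\operatorname{diag}(\theta_1,\dots,\theta_k)Q'$, where the orthogonal matrix $Q$ diagonalizes $X'X$ (Hoerl & Kennard, 1970). Both are instances of
$$S=\theta_1S_1+\dots+\theta_qS_q,\qquad \theta_j\ge0, \tag{1.1}$$
with given positive semidefinite $S_j$. For (1.1), the GCV criterion of Craven and Wahba (1979) is usually minimized by Newton-type iterations (Gu & Wahba, 1991; Wood, 2000).

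For GRR with $p=1$, Yanagihara (2013, 2018) found the global minimizer explicitly. Ohishi *et al.* (2020) gave a fast algorithm for a general class of criteria, and Ohishi (2021) extended it to several responses. These papers keep the penalty diagonal in the principal axes and leave its parameters unrestricted. Other families have been treated for $C_p$-type criteria, which require the error variance or an estimate of it. Monotone shrinkage leads to isotonic regression (Beran & Dümbgen, 1998; Chen *et al.*, 2023), and symmetric matrix shrinkage leads to estimators of Efron–Morris type (Efron & Morris, 1972; Beran, 2008).

We ask which families of penalties have an explicit GCV minimizer, and prove three results.

1. We give the minimizer over every *isotone cone* of penalties, defined in Section 2, for every $p$. Yanagihara's theorem is the case of the diagonal cone.
2. When $p\ge m$ and $n>m+1$, no other family of the form (1.1) has a piecewise rational minimizer. No commutativity, rank or independence condition is imposed on the $S_j$.
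3. When $p=1$ and $n>m+1$, we determine when radicals suffice for a single penalty, and, if $m=k$, for GRR in an arbitrary orthonormal basis. Yanagihara (2013) states without proof that RR has no explicit solution. For GCV, we prove this in the sense of radicals and identify the exceptions.

The stability property of our cones is that of the isocones of Besnard (2013), who studied them in noncommutative geometry. The idea that one least squares projection solves many order-restricted problems is due to Barlow and Brunk (1972). Our converses are analogous to the characterizations of explicit maximum likelihood estimators of structured covariance matrices by Szatrowski (1980) and Drton *et al.* (2024).

Section 2 puts the criterion in a standard form, Section 3 states the theorems, and Section 4 applies the solution to several families. All proofs are in the Appendix.

## 2. Preliminaries

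Write the singular value decomposition as $X=P_1D^{1/2}Q_1'$, where $D=\operatorname{diag}(d_1,\dots,d_m)$ and $d_1\ge\dots\ge d_m>0$. We restrict the columns of $\Xi$ to the row space of $X$. This changes nothing for RR, for GRR, or when $m=k$. With $\|\cdot\|$ the Frobenius norm, put
$$Z=P_1'Y,\quad T=ZZ',\quad s=\|(I-1_n1_n'/n-P_1P_1')Y\|^2,\quad \nu=n-m-1.$$
Define the standardized penalty and its shrinkage matrix by
$$K=D^{-1/2}Q_1'SQ_1D^{-1/2},\qquad \Delta=K(I+K)^{-1}.$$
The estimator is $\hat\Xi=Q_1D^{-1/2}(I-\Delta)Z$. Its residual sum of squares is $s+\operatorname{tr}(T\Delta^2)$, and its hat matrix has trace $1+m-\operatorname{tr}\Delta$. Hence the GCV criterion is $nf(\Delta)$, where
$$f(\Delta)=\frac{s+\operatorname{tr}(T\Delta^2)}{(\nu+\operatorname{tr}\Delta)^2}. \tag{2.1}$$

Let $K$ range over a nonzero closed convex cone $\mathcal K$ of positive semidefinite matrices. To allow infinite penalties, we minimize $f$ over the closure $\mathcal D$ of $\{K(I+K)^{-1}:K\in\mathcal K\}$, omitting $\Delta=0$ if $\nu=0$. We assume that $\mathcal K$ contains a positive definite matrix. This loses no generality, since otherwise we can compress all matrices to the sum of the ranges of the members of $\mathcal K$, keeping $s$ and $\nu$ unchanged.

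For (1.1), $\mathcal K$ is generated by the standardized matrices $K_1,\dots,K_q$, which we take to be nonzero. We then write $\Delta=\Delta(\theta)$. This map has the following properties (see Appendix A).

**Lemma 1.** *The map $\Delta(\theta)$ extends continuously to $[0,\infty]^q$, with image $\mathcal D$, and is nondecreasing in each $\theta_j$ in the Loewner order. Moreover, $\Delta(\theta)v=0$ if and only if $K_jv=0$ for every $j$ with $\theta_j>0$.*

We call $\mathcal K$ **isotone** if $\varphi(K)\in\mathcal K$ for every $K\in\mathcal K$ and every nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Here $\varphi$ acts on the eigenvalues. An example is an **order cone**
$$\{U\operatorname{diag}(\kappa_1,\dots,\kappa_m)U':\ \kappa_i\ge0,\ \kappa_i\le\kappa_j\text{ whenever }i\preceq j\}, \tag{2.2}$$
where $U$ is a fixed orthogonal matrix and $\preceq$ is a reflexive and transitive relation. The next lemma is proved in Appendix B.

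**Lemma 2.** *If $\mathcal K$ is isotone, then $I\in\mathcal K$ and $\mathcal D=\{\Delta\in\mathcal K:\Delta\le I\}$. Furthermore, the convex cone $\mathcal C=\{cI-K:c\in\mathbb R,\ K\in\mathcal K\}$ is closed and equals $\{A=A':\lambda_{\max}(A)I-A\in\mathcal K\}$.*

## 3. Main Results

### 3.1. Optimal Solutions over Isotone Cones

The minimizer is obtained by projecting $T$ once and then thresholding the eigenvalues (see Appendix C).

**Theorem 1.** *Let $\mathcal K$ be isotone. Let $\hat T$ be the point of $\mathcal C$ nearest to $T$, with eigenvalues $t_1\le\dots\le t_m$ and orthonormal eigenvectors $e_1,\dots,e_m$. Then $t_1\ge0$, and the following hold.*

(1) *Case of $s>0$: the unique minimizer of $f$ is*
$$\hat\Delta=\sum_{j=1}^m\frac{h}{\max\{h,t_j\}}\,e_je_j',\qquad h=\min_{0\le a\le m}\frac{s+t_1+\dots+t_a}{\nu+a}. \tag{3.1}$$

(2) *Case of $\nu=0$ and $t_1>0$: the minimizers are exactly the matrices $h\hat T^{-1}$ with $0<h\le t_1$.*

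(3) *Other criteria: if $\Psi$ is nondecreasing in its first argument, then*
$$\inf_{\Delta\in\mathcal D}\Psi\big(s+\operatorname{tr}(T\Delta^2),\operatorname{tr}\Delta\big)=\inf_{\delta\in[0,1]^m}\Psi\Big(s+\sum_jt_j\delta_j^2,\ \sum_j\delta_j\Big).$$
*A minimizer on the right, sorted in nonincreasing order and averaged over tied $t_j$, gives a minimizer $\sum_j\delta_je_je_j'$ on the left.*

Note that $\nu=0$ forces $s=0$. In the cases not covered by (1) and (2), the minimum of $f$ is zero. It is attained at $\Delta=0$ if $s=0<\nu$, and at the projection onto $\ker\hat T$ if $\nu=t_1=0$.

The right side in (3) is the ordinary GRR problem with squared canonical responses $t_j$. Thus the algorithm of Ohishi *et al.* (2020) also becomes available on every isotone cone.

### 3.2. Penalties That Admit a Rational Solution

We now consider (1.1) with $\nu\ge1$. Call the problem **rationally solvable** if there is an integer $N$ with the following property. For each $T$ in a dense set of positive definite matrices, there are $N$ matrix functions of $s$, with entries that are ratios of real polynomials of degree at most $N$ in $\sqrt s$, such that for almost every $s>0$ one of them minimizes $f$.

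This is a weak requirement, because the coefficients may depend on $T$ in any way, for example through eigendecompositions. Suppose that $p\ge m$, and that a bounded number of arithmetic operations and comparisons produces a minimizer for almost every $Y$. Writing the least squares residual in polar coordinates and applying Fubini's theorem shows that the problem is then rationally solvable.

The next theorem shows that Theorem 1 covers every such problem (see Appendix D).

**Theorem 2.** *Let $\nu\ge1$, and let $\mathcal K$ be generated by $K_1,\dots,K_q$. The following are equivalent:*

(a) *The problem is rationally solvable.*

(b) *$\mathcal K$ is isotone.*

(c) *$\mathcal K$ is an order cone.*

*If the $K_j$ are linearly independent, these are also equivalent to:*

(d) *Each $K_j$ is a positive multiple of an orthogonal projection, and any two of their ranges are nested or orthogonal.*

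In particular, it is not enough that the penalties commute, or even that they are commuting projections.

### 3.3. Solutions by Radicals for a Single Response

Let $p=1$ and write $Y=y$. Call the problem **solvable by radicals** if there is a nonzero polynomial $R(y;x)\in\mathbb C[y][x]$, solvable by radicals over $\mathbb C(y)$, such that for almost every $y$ some minimizer $\hat\theta\in[0,\infty]^q$ has all its finite coordinates among the roots of $R(y;\cdot)$. This includes every formula built from arithmetic operations, extraction of roots and finitely many case distinctions. Constants depending on $X$ and the $S_j$ are unrestricted. The following theorem is proved in Appendix E.

**Theorem 3.** *Let $p=1$ and $\nu\ge1$.*

(1) *For $S=\theta S_1$, the problem is solvable by radicals if and only if $K_1$ has at most two distinct positive eigenvalues. For RR, this means that $d_1,\dots,d_m$ take at most two values.*

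(2) *Let $m=k$ and $S=O\operatorname{diag}(\theta_1,\dots,\theta_k)O'$, with $O$ a fixed orthogonal matrix. The problem is solvable by radicals if and only if $O'X'XO$ is diagonal.*

These statements hold for every design satisfying the assumptions, not only for generic designs. When $p<m$, Theorem 1 still applies, but we prove a converse only in the two settings of Theorem 3.

## 4. Application to Structured Ridge Parameters

### 4.1. Grouped and Ordered Parameters

For the cone (2.2), let $w_i=(U'TU)_{ii}$. Then $\hat T=U\operatorname{diag}(\hat w)U'$, where $\hat w$ is the least squares order-reversing fit to $w$. The max–min formula of isotonic regression (Robertson *et al.*, 1988, chap. 1) gives
$$\hat w_i=\max_{A\ni i}\ \min_{B\ni i}\ \frac1{|A\cap B|}\sum_{j\in A\cap B}w_j, \tag{4.1}$$
where $A$ runs over lower sets and $B$ over upper sets. Equations (3.1) and (4.1) therefore solve every rationally solvable problem using only arithmetic operations and comparisons.

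In GRR, $K=\operatorname{diag}(\theta_j/d_j)$ and the order is trivial. For $p=1$, the $t_j$ are the ordered squares of the entries $z_j$ of $Z$, and (3.1) reads $\hat\theta_j/(d_j+\hat\theta_j)=\min\{1,h/z_j^2\}$. This is Yanagihara's solution, and $h$ is his $s_{a_*}^2$.

If $\preceq$ is an equivalence relation, (4.1) averages the $w_i$ within groups. For the chain $\theta_1/d_1\le\dots\le\theta_m/d_m$, it is computed by pooling adjacent violators. The corresponding set $\mathcal D$ contains every RR fit and every principal component regression fit. So (3.1) attains a GCV value no larger than any of these fits, although RR itself generally has no solution by radicals.

### 4.2. Nested Models and Matrix Penalties

Let $0=H_1\le H_2\le\dots\le H_q$ be projections onto nested proper subspaces of the column space of $X$. The penalty $S_j=X'(I-H_j)X$ measures the squared distance of the fit from the $j$th submodel. The matrices $K_j=P_1'(I-H_j)P_1$ are nested projections, so Theorem 1 applies to every design.

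The cone of all positive semidefinite matrices is isotone, and here $\hat T=T$. For $s>0$, the GCV-optimal fit among all quadratic penalties therefore replaces each nonzero singular value $\sigma$ of $Z$ by $(\sigma-h/\sigma)_+$, with $h$ given by (3.1). Block diagonal cones are handled in the same way, with $\hat T$ the block diagonal part of $T$.

## Appendix

### A. Proof of Lemma 1

For finite $\theta$,
$$v'\Delta(\theta)v=\min_x\Big\{\|v-x\|^2+\sum_j\theta_jx'K_jx\Big\}.$$
With the convention $\infty\cdot0=0$, the right side is a quadratic form in $v$ for every $\theta\in[0,\infty]^q$. We use it to define the extension.

Let $\theta\to\theta^*$, and let $V$ be the intersection of the spaces $\ker K_j$ with $\theta_j^*=\infty$. Restricting $x$ to $V$ shows that the upper limit of the minimum is at most its value at $\theta^*$. The minimizing vectors are bounded and satisfy $\sum_j\theta_jx'K_jx\le\|v\|^2$, so their cluster points lie in $V$. This gives the reverse inequality for the lower limit. Hence the extension is continuous, and its image is $\mathcal D$ by compactness. The other assertions are immediate from the displayed formula. ∎

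### B. Proof of Lemma 2

Applying the indicator of $(0,\infty)$ to a positive definite member of $\mathcal K$ gives $I\in\mathcal K$. Applying $x/(1+x)$ gives $\mathcal D\subset\{\Delta\in\mathcal K:\Delta\le I\}$.

Conversely, let $\Delta\in\mathcal K$, $\Delta\le I$ and $0<u<1$. Then $K=u\Delta(I-u\Delta)^{-1}$ is a nondecreasing function of $\Delta$, so it belongs to $\mathcal K$. Its shrinkage matrix is $u\Delta$, and we let $u\uparrow1$.

Finally, if $A=cI-K$ with $K\in\mathcal K$, then $\lambda_{\max}(A)I-A=(K-\lambda_{\min}(K)I)_+\in\mathcal K$. This gives the stated description of $\mathcal C$, which shows that $\mathcal C$ is closed. ∎

### C. Proof of Theorem 1

The optimality conditions for projection onto the cone $\mathcal C$ give
$$\operatorname{tr}\{(T-\hat T)K\}\ge0\quad(K\in\mathcal K),\qquad \operatorname{tr}(T-\hat T)=\operatorname{tr}\{(T-\hat T)\hat T\}=0. \tag{C.1}$$
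Let $\tau_1<\dots<\tau_l$ be the distinct eigenvalues of $\hat T$, and let $E_a$ be its spectral projection for the eigenvalues at most $\tau_a$. By Lemma 2, $\tau_lI-\hat T$ and $E_l=I$ lie in $\mathcal K$. Applying step functions to $\tau_lI-\hat T$ shows that every $E_a$ lies in $\mathcal K$. Since
$$\tau_lI-\hat T=\sum_{a<l}(\tau_{a+1}-\tau_a)E_a,$$
(C.1) forces $\operatorname{tr}\{(T-\hat T)E_a\}=0$ for every $a$. Thus $T-\hat T$ is orthogonal to every function of $\hat T$. In particular, $t_1\operatorname{tr}E_1=\operatorname{tr}(TE_1)\ge0$.

For $\Delta\in\mathcal D$ we have $\Delta^2\in\mathcal K$. Therefore
$$\operatorname{tr}(T\Delta^2)\ge\operatorname{tr}(\hat T\Delta^2),\quad\text{with equality if $\Delta$ is a function of }\hat T. \tag{C.2}$$
Every nonincreasing function of $\hat T$ with values in $[0,1]$ is a nonnegative combination of the $E_a$, and so belongs to $\mathcal D$.

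(1) The last remark shows that $\hat\Delta\in\mathcal D$. Put $W=(hI-\hat T)_+$. By the definition of $h$,
$$s=\max_a\Big\{(\nu+a)h-\sum_{j\le a}t_j\Big\}=\nu h+\operatorname{tr}W.$$
Also, $\hat T\hat\Delta=hI-W$. Hence, for $\Delta\in\mathcal D$,
$$s+\operatorname{tr}(\hat T\hat\Delta\Delta)=h(\nu+\operatorname{tr}\Delta)+\operatorname{tr}\{W(I-\Delta)\}\ge h(\nu+\operatorname{tr}\Delta), \tag{C.3}$$
with equality at $\Delta=\hat\Delta$. Apply the Cauchy–Schwarz inequality to $(\sqrt s,\Delta\hat T^{1/2})$ and $(\sqrt s,\hat\Delta\hat T^{1/2})$. Together with (C.2) and (C.3), it gives
$$f(\Delta)\ge\frac{h^2}{s+\operatorname{tr}(\hat T\hat\Delta^2)}=f(\hat\Delta).$$
If equality holds, the two pairs are proportional, and hence equal because $s>0$. So $\Delta=\hat\Delta$ on the range of $\hat T$. Equality in (C.3) gives $(I-\Delta)W=0$, so $\Delta=I=\hat\Delta$ on $\ker\hat T$. This proves uniqueness.

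(2) The Cauchy–Schwarz inequality gives $(\operatorname{tr}\Delta)^2\le\operatorname{tr}(\hat T\Delta^2)\operatorname{tr}(\hat T^{-1})$, with equality exactly when $\Delta=h\hat T^{-1}$ for some $h$. This matrix lies in $\mathcal D\setminus\{0\}$ exactly when $0<h\le t_1$. Now apply (C.2).

(3) For $\Delta\in\mathcal D$, put $\delta_j=e_j'\Delta e_j\in[0,1]$. Then $\operatorname{tr}\Delta=\sum_j\delta_j$, and (C.2) gives $\operatorname{tr}(T\Delta^2)\ge\sum_jt_j\delta_j^2$. Conversely, sorting any $\delta\in[0,1]^m$ and averaging over ties preserves $\sum_j\delta_j$ and does not increase $\sum_jt_j\delta_j^2$. The resulting matrix is a nonincreasing function of $\hat T$. It therefore lies in $\mathcal D$ and gives equality in (C.2). ∎

### D. Proof of Theorem 2

Clearly (c) implies (b). Under (b), the minimizer (3.1) is, for fixed $T$, one of $m+1$ affine functions of $s$, so (a) holds. Steps 1–5 prove that (a) implies (c), and Step 6 treats (d). We write $A\circ B=(AB+BA)/2$.

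**Step 1: the minimum value and its restrictions.** Let $\mathcal R_N$ be the class of real functions $g$ satisfying
$$\prod_{i=1}^N\{a_i(e)g(e^2)-b_i(e)\}=0\qquad(e>0)$$
for some pairs $(a_i,b_i)\ne(0,0)$ of real polynomials of degree at most $N$. This class is closed under pointwise limits: normalize the coefficient vector of each pair and pass to a convergent subsequence.

The function $g(T,s)=\min_{\mathcal D}f$ is continuous. Substitute the rational candidates from (a) into (2.1) and clear denominators. By continuity and density, after enlarging $N$,
$$g(T,\cdot)\in\mathcal R_N\quad\text{for every }T\ge0. \tag{D.1}$$

Fix a nonzero face $F$ of $\mathcal K$, and let $L$ be its linear span. Let $V$ be the sum of the ranges of the members of $F$, and let $\Pi$ project onto $V^\perp$. By compactness, $g(T+\tau\Pi,s)$ converges as $\tau\to\infty$ to the minimum of $f$ over $\{\Delta\in\mathcal D:\Delta\Pi=0\}$. By Lemma 1, this is the problem generated by those $K_j$ whose ranges lie in $V$. That problem inherits (D.1) and still has $F$ as a face.

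When studying $F$, we may therefore work on $V$. The relative interior of $F$ then consists of positive definite matrices.

**Step 2: a stationary value on $L$.** Regard $f$ as an analytic function of $K\in L$ near zero, and allow $T$ to be any symmetric matrix. Let $d(T)$ be the determinant of the quadratic form $K\mapsto\operatorname{tr}(TK^2)$ on $L$.

If $d(T)\ne0$, then $K=0$ is a nondegenerate stationary point at $s=0$. The implicit function theorem continues it to a locally unique analytic branch of stationary points. Let $v(T,s)$ be the value of $f$ on this branch. Solving recursively shows that each Taylor coefficient of $v$ in $s$ is a polynomial in $T$ divided by a power of $d(T)$.

We claim that $v=g$ for $T$ in some open set and small $s>0$. Choose $K_*$ in the relative interior of $F$. Since $\mathcal K$ is polyhedral, there is a symmetric $G$ with $\operatorname{tr}(GK_j)=0$ for $K_j\in F$ and $\operatorname{tr}(GK_j)>0$ otherwise. Define $T_*$ by
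$$K_*\circ T_*=I+\eta G,$$
where $\eta>0$ is small enough that $T_*$ is positive definite. The strictly convex function $\operatorname{tr}(T_*B^2)-2\operatorname{tr}B$ has gradient $2\eta G$ at $B=K_*$. Hence $K_*$ is its unique minimizer on $\mathcal K$.

For $T$ near $T_*$, a minimizer of $f$ satisfies $f(\hat\Delta)\le f(0)=s/\nu^2$. Thus
$$\operatorname{tr}(T\hat\Delta^2)\le s\{(1+\operatorname{tr}\hat\Delta/\nu)^2-1\}=O(s\|\hat\Delta\|).$$
So $\hat\Delta=O(s)$, and the corresponding penalty is $\hat K=s\hat B/\nu$ with $\hat B$ bounded. Under the substitution $K=sB/\nu$,
$$\nu^4s^{-2}(f-s/\nu^2)=\operatorname{tr}(TB^2)-2\operatorname{tr}B+O(s), \tag{D.2}$$
uniformly for bounded $B$, and the same holds for first derivatives in $B$.

Therefore $\hat B\to K_*$ as $(T,s)\to(T_*,0)$. Near this limit, the derivative in each direction $K_j\notin F$ is positive, so $\hat\theta_j=0$ for those $j$. Thus $\hat K$ lies in the relative interior of $F$ and is stationary on $L$. Local uniqueness of the branch proves the claim.

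For such $T$, (D.1) and analyticity show that one factor in the defining product vanishes identically near $e=0$. Hence the $2N+2$ power series
$$e^i,\qquad e^iv(T,e^2)\qquad(0\le i\le N) \tag{D.3}$$
are linearly dependent. Equivalently, all minors of order $2N+2$ of their coefficient array vanish. These minors are rational in $T$ and vanish on an open set. So the series (D.3) are dependent for every symmetric $T$ with $d(T)\ne0$, including indefinite $T$.

**Step 3: an obstruction.** We show that no symmetric $T_0$ and positive definite $B\in L$ satisfy both of the following conditions:

- the form $\operatorname{tr}(T_0K^2)$ on $L$ has null space exactly $\mathbb RB$;
- $\gamma:=\operatorname{tr}(T_0B^3)\ne0$.

Suppose they do. Choose a complement $L'$ of $\mathbb RB$ in $L$, and substitute
$$T=T_0+\varepsilon I,\qquad s=\varepsilon^2\sigma,\qquad K=\varepsilon xB+\varepsilon^2W\quad(W\in L').$$
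Put $\alpha=\operatorname{tr}B^2>0$ and $\beta=\operatorname{tr}B/\nu>0$. Using $\Delta^2=K^2-2K^3+O(\|K\|^4)$, we obtain
$$\varepsilon^{-3}(\nu^2f-s)=\alpha x^2-2\gamma x^3-2\beta\sigma x+\varepsilon J(x,W,\sigma,\varepsilon),$$
where $J$ is analytic and $J(0,W,0,0)=\operatorname{tr}(T_0W^2)$. For $\varepsilon\ne0$, the stationarity equations are
$$2\alpha x-6\gamma x^2-2\beta\sigma+\varepsilon\,\partial_xJ=0,\qquad \partial_WJ=0.$$
They hold at $x=W=\sigma=0$ for all $\varepsilon\neq0$, and by continuity for $\varepsilon=0$. Their Jacobian in $(x,W)$ at the origin is block triangular and nonsingular. They therefore have a solution analytic in $(\sigma,\varepsilon)$ that vanishes at $\sigma=0$.

The polynomial $d(T_0+\varepsilon I)$ has leading coefficient $d(I)>0$, so it is nonzero for small $\varepsilon>0$. For these $\varepsilon$, our solution is the branch of Step 2. Consequently,
$$v_\varepsilon(\sigma)=\varepsilon^{-3}\{\nu^2v(T_0+\varepsilon I,\varepsilon^2\sigma)-\varepsilon^2\sigma\}$$
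extends analytically to a neighborhood of $(\sigma,\varepsilon)=(0,0)$. By (D.3), it satisfies a nontrivial relation $a_\varepsilon(e)v_\varepsilon(e^2)=b_\varepsilon(e)$ with degrees at most $N+2$. Normalizing the coefficients and letting $\varepsilon\downarrow0$ shows that $v_0(e^2)$ is rational in $e$.

At $\varepsilon=0$, however, $\alpha x-3\gamma x^2=\beta\sigma$ and $v_0'(\sigma)=-2\beta x$. Hence
$$v_0'(e^2)=-\frac{\beta}{3\gamma}\Big(\alpha-\sqrt{\alpha^2-12\beta\gamma e^2}\Big).$$
This is not rational in $e$, because the radicand has simple zeros. We have reached a contradiction.

**Step 4: every face spans a commutative algebra.** We use induction on $\dim F$.

Suppose $F$ is a ray generated by $B$. If $B$ has two distinct positive eigenvalues, then $B^2$ and $B^3$ are linearly independent. Some $T_0$ is then orthogonal to $B^2$ but not to $B^3$, contrary to Step 3. So $B$ is a multiple of a projection.

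Suppose $\dim F=2$. Its edges are generated by projections $\Pi_1$ and $\Pi_2$, and $B=\Pi_1+\Pi_2$ is positive definite on $V$. Assume that $\Pi_1\circ\Pi_2\notin L$. Then the space
$$B\circ L=\operatorname{span}\{\Pi_1+\Pi_1\circ\Pi_2,\ \Pi_2+\Pi_1\circ\Pi_2\}$$
does not contain $\Pi_1$. It does not contain $B^3=B\circ B^2$ either, because $A\mapsto B\circ A$ is injective and $B^2\notin L$. Choose $T_0$ orthogonal to $B\circ L$ but to neither $\Pi_1$ nor $B^3$. The form $\operatorname{tr}(T_0K^2)$ is then nonzero on $L$ and has null space $\mathbb RB$, contrary to Step 3.

Thus $L$ is closed under $\circ$. It contains all positive powers of $B$, and hence the identity of $V$. A two-dimensional space containing the identity is commutative, so $L$ is a commutative algebra.

Suppose $\dim F\ge3$. Since $F$ contains no line, the functionals defining its facets span the dual of $L$. Choose a basis of $L$ whose first three coordinate functionals define facets. Any two basis vectors lie together in the span of one of these three facets. By induction, they commute and their product lies in $L$.

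**Step 5: identification of the cone.** Let $K$ lie in the relative interior of a face $F$, and let $\varphi$ be strictly increasing with $\varphi(0)=0$. For $0\le u\le1$, put $K_u=(1-u)K+u\varphi(K)$. By interpolation, each of $K$ and $K_u$ is a polynomial without constant term in the other.

Step 4 shows that $K_u\in\operatorname{span}F$. It also shows that $K_u$ cannot lie in a proper face of $F$, since the span of that face would then contain $K$. So the segment never meets the relative boundary of $F$, and $\varphi(K)\in F$. For nondecreasing $\varphi$, apply this to $\varphi(x)+\varepsilon x$ and let $\varepsilon\downarrow0$. Hence $\mathcal K$ is isotone.

By Step 4 we can diagonalize $\mathcal K$ simultaneously and regard it as a cone in $\mathbb R_+^m$. Define $i\preceq j$ to mean that $\kappa_i\le\kappa_j$ for all $\kappa\in\mathcal K$. Let $\mathcal A$ be the family of sets whose indicators lie in $\mathcal K$. It contains all upper level sets of members of $\mathcal K$. Thresholding $1_A+1_B$ shows that it is closed under unions and intersections.

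Thus $\mathcal A$ contains $\{j:i\preceq j\}=\bigcap_{\kappa\in\mathcal K}\{j:\kappa_j\ge\kappa_i\}$ for each $i$, and hence every upper set. Every nonnegative order-preserving vector is a nonnegative combination of indicators of upper sets. This proves (c).

**Step 6: independent generators.** Assume (c), and let the $K_j$ be linearly independent. Each $K_j$ is a positive combination of the indicators of its upper level sets, which lie in $\mathcal K$. Uniqueness of the coefficients forces $K_j$ to be a multiple of a single indicator $1_{A_j}$. The identity
$$1_{A_i}+1_{A_j}=1_{A_i\cup A_j}+1_{A_i\cap A_j}$$
similarly forces $1_{A_i\cap A_j}$ to be a nonnegative combination of $1_{A_i}$ and $1_{A_j}$. So $A_i$ and $A_j$ are nested or disjoint, which is (d).

Conversely, under (d) the projections commute and correspond to nested or disjoint sets $A_j$. Let $\kappa=\sum_j\theta_j1_{A_j}$. If $\kappa_i\ge c>0$, then $\kappa\ge c$ on the smallest $A_j$ containing $i$. Hence $\{\kappa\ge c\}$ is a disjoint union of some of the $A_j$, and its indicator lies in $\mathcal K$. Each $\varphi(\kappa)$ is a nonnegative combination of such indicators, which gives (b). ∎

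### E. Proof of Theorem 3

We use two observations.

(i) Suppose that, on a nonempty open set of $y$, every minimizer has a finite coordinate that is a root of a fixed polynomial, irreducible and unsolvable over $\mathbb C(y)$. Then the problem is not solvable by radicals. Otherwise the resultant of this polynomial and $R$ would vanish almost everywhere on that set, hence identically, and the polynomial would divide $R$. A fractional linear change of the unknown does not affect this argument.

(ii) The parameters of our polynomials will be independent linear coordinates of $y$, together with sums of squares over disjoint groups of the other coordinates. The field $\mathbb C(y)$ is obtained from the parameter field by adjoining indeterminates and then square roots of elements of the resulting field. The latter extension is abelian. So a Galois group containing the alternating group $\mathfrak A_N$, with $N\ge5$, still contains it over $\mathbb C(y)$.

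Below we write $z=Z$, $r=\|\Delta z\|^2$ and $c=\operatorname{tr}\Delta$.

**Proof of (1).** Let $\lambda_1<\dots<\lambda_l$ be the distinct positive eigenvalues of $K_1$, with multiplicities $m_i$. Let $\tau_i$ be the squared length of the projection of $z$ onto the $i$th eigenspace. Put $\gamma=1/\theta$ and $\delta_i=\lambda_i/(\lambda_i+\gamma)$, so that $c=\sum_im_i\delta_i$ and $r=\sum_i\tau_i\delta_i^2$.

Let a dot denote $d/d\gamma$, and put $c_i=c-m_i\delta_i$. The stationarity equation is
$$sf_0+\sum_i\tau_if_i=0,\qquad f_0=-\dot c,\qquad f_i=(\nu+c)\delta_i\dot\delta_i-\dot c\,\delta_i^2=(\nu+c_i)\delta_i\dot\delta_i-\dot c_i\delta_i^2. \tag{E.1}$$
At $-\lambda_i$, the function $f_0$ has a pole of order exactly two, $f_i$ has order at most three, and the other $f_j$ have order at most two. At $-\lambda_1$, the order of $f_1$ is exactly three, because $\nu+c_1(-\lambda_1)>0$. At infinity, $f_0$ has exact order $\gamma^{-2}$, while $f_i=O(\gamma^{-3})$ for $i\ge1$.

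At any other point, $f_0=f_i=0$ for some $i\ge1$ would imply $\dot c=\nu+c=0$. This is impossible, because $c$ is nonreal off the real axis and $\dot c<0$ on it.

Multiplying (E.1) by the least common denominator therefore gives a polynomial of degree $N$, where
$$2l-1\le N\le3l-2,$$
and the numerators of $f_0,\dots,f_l$ have no common zero. If $l\le2$, then $N\le4$. A minimizer is an endpoint or a root of this polynomial, so the problem is solvable by radicals.

Let $l\ge3$, so that $N\ge5$. Consider the map $\phi=[f_0:\dots:f_l]$ on the complex projective line. We have $\phi(-\lambda_1)=[0:1:0:\dots:0]$, and $\phi$ is an immersion there because $f_0/f_1$ has a simple zero. This image point has no other preimage. Indeed, $f_1/f_0$ is finite at infinity and at the other poles, and elsewhere $f_0$ and $f_2$ do not vanish together. Hence $\phi$ is birational onto a curve of degree $N$.

The uniform position lemma states that the monodromy group of a general hyperplane section of a reduced irreducible complex projective curve of degree $N$ is the full symmetric group $\mathfrak S_N$ (Arbarello *et al.*, 1985, chap. III, §1). The monodromy group equals the Galois group (Harris, 1979). So (E.1) has Galois group $\mathfrak S_N$ over $\mathbb C(s,\tau_1,\dots,\tau_l)$.

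For $s>0$, the derivative of $f$ at $\theta=0$ is negative. When $s/\sum_i\tau_i$ is small, $f$ is larger at $\theta=\infty$ than at $\theta=0$. On this open set of data, every minimizer therefore satisfies (E.1). Observations (i) and (ii) finish the proof. For RR, $K_1=D^{-1}$.

**Proof of (2).** If $O'X'XO$ is diagonal, Theorem 1 gives a piecewise rational solution. Suppose it is not diagonal. Let $x_1,\dots,x_k$ be the columns of $D^{1/2}Q_1'O$, numbered so that $x_1'x_2\ne0$. The $K_j$ are the outer squares of the dual basis vectors. With $\gamma_j=1/\theta_j$,
$$\Delta=\Big(I+\sum_j\gamma_jx_jx_j'\Big)^{-1}. \tag{E.2}$$
After rescaling $x_1,x_2$ and the two corresponding parameters, we may assume that the inverse Gram matrix of $x_1,x_2$ is
$$G=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<|\rho|<1.$$
Let $V=\operatorname{span}\{x_1,x_2\}$. Write $z=b_1x_1+b_2x_2+z_\perp$ with $z_\perp\perp V$, and put $\tilde\nu=\nu+k-2$.

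*Reduction to two parameters.* Take $z=x_1+x_2$ and let $s\downarrow0$. Comparison with $\theta=(0,0,\infty,\dots,\infty)$ shows that every minimizer satisfies
$$s+r\le s(\nu+c)^2/\tilde\nu^2. \tag{E.3}$$
Thus $c\ge k-2$ and $r\to0$. By Lemma 1, every cluster point has $\theta_1=\theta_2=0$, so its $\Delta$ vanishes on $V$. The bound on $c$ then forces this $\Delta$ to be the projection onto $V^\perp$. By (E.2) and monotonicity, this requires $\gamma_j=0$ for $j\ge3$. Now (E.3) gives $r=o(s)$.

Since $\partial\Delta/\partial\gamma_j=-\Delta x_jx_j'\Delta$, every minimizer satisfies, for small $s$,
$$\frac{\partial\log f}{\partial\gamma_j}\ge\frac{2\|\Delta x_j\|^2}{\nu+c}-\frac{2r\|x_j\|^2}{s+r}>0\qquad(j\ge3). \tag{E.4}$$
Hence $\gamma_j=0$ exactly for $j\ge3$.

On this face, put $\vartheta=(\theta_1,\theta_2)'$. Then $r=\vartheta'G\vartheta+O(\|\vartheta\|^3)$ and $\nu+c=\tilde\nu+\theta_1+\theta_2+O(\|\vartheta\|^2)$. So (E.3) gives $\vartheta=O(s)$. As in (D.2), $\tilde\nu\vartheta/s$ converges to the minimizer of $u'Gu-2(u_1+u_2)$ over $u\ge0$, which is $(1,1)'/(1+\rho)$.

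Fix a sufficiently small $s>0$. Every minimizer then has $0<\theta_1,\theta_2<\infty$ and satisfies (E.4). By compactness and continuity, both properties persist for nearby data. Thus, on an open set of $y$, every minimizer is an interior stationary point of the two-parameter problem on $V$. In that problem, $\nu$ and $s$ are replaced by $\tilde\nu$ and $s+\|z_\perp\|^2$. We denote these again by $\nu$ and $s$.

*The stationarity equation.* Let $M=G+\operatorname{diag}(\gamma_1,\gamma_2)$ and $\eta=M^{-1}(b_1,b_2)'$. In the two-parameter problem, $r=\eta'G\eta$ and $c=\operatorname{tr}(GM^{-1})$. Put
$$\xi=1+\gamma_2,\quad \omega=\xi^2-2\rho^2\xi+\rho^2,\quad w=b_1\xi-\rho b_2,\quad \beta=b_1-\rho b_2,\quad \kappa=(1-\rho^2)b_2^2.$$
Then $\eta_1=w/\det M$, $\eta_2=(b_2-\rho\eta_1)/\xi$ and $c=1/\xi+\omega/(\xi\det M)$. With $v=\eta_1+\rho b_2(\xi-1)/\omega$, completing the square gives
$$r=\frac{\omega v^2}{\xi^2}+\frac\kappa\omega,\qquad c=\frac\beta w+\frac{\omega v}{\xi w}.$$
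For $(b_1,b_2)$ near $(1,1)$, both $w$ and $\beta$ are positive, and $(\xi,v)$ are local coordinates. For fixed $\xi$, the function $1/f$ has exactly one stationary point in $v$ with nonzero value. That value is
$$\Phi(\xi)=\frac{\omega}{w^2}\Big\{1+\frac{(\nu w+\beta)^2}{s\omega+\kappa}\Big\}.$$
Hence the optimal $\xi$ is a root of
$$P=\tfrac12w^3(s\omega+\kappa)^2\,\frac{d\Phi}{d\xi}\ \in\ \mathbb R[b_1,b_2,s][\xi].$$
Since $d\Phi/d\xi=O(\xi^{-2})$ at infinity, $P$ has degree at most five in $\xi$. Its degree in $b_1$ is at most three.

As $b_1\to\infty$, $\Phi$ tends to $(\nu+1/\xi)^2\omega/(s\omega+\kappa)$. The coefficient of $b_1^3$ in $P$ is therefore
$$P_\infty=(\nu\xi+1)\{\kappa A(\xi)-s\omega^2\},\qquad A(\xi)=\xi(\nu\xi+1)(\xi-\rho^2)-\omega.$$
In particular, $P$ is a quintic. The two roots of $\omega$ are nonreal, so $A$ and $\omega$ are coprime. The quartic factor of $P_\infty$ is linear in $s$ with coprime coefficients, and hence is irreducible over $\mathbb C(b_2,s)$.

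*Irreducibility.* Suppose that $P$ is reducible over $\mathbb C(b_1,b_2,s)$. Apply Gauss's lemma and take leading coefficients in $b_1$. This shows that $P$ is a linear factor times an irreducible quartic. The linear factor is unique, so by complex conjugation it can be taken to be $l_1\xi+l_0$ with $l_0,l_1\in\mathbb R[b_1,b_2,s]$.

The leading coefficient of this factor in $b_1$ has the form $l_*(b_2,s)(\nu\xi+1)$ and divides $P_\infty$. Since $s$ does not divide $P_\infty$, it divides neither $l_*$ nor $l_1$. Consequently, $P|_{s=0}$ has a root in $\mathbb R(b_1,b_2)$.

Put $\alpha=\rho(b_2-\rho b_1)$ and $C=b_1^2-2\rho b_1b_2+b_2^2$. At $s=0$,
$$b_1^2\kappa\,\Phi=w^{-2}(w^2+2\alpha w+\rho^2C)(\nu^2w^2+2\nu\beta w+C).$$
Differentiating shows that
$$\nu^2w^4+(\nu\beta+\nu^2\alpha)w^3-C(\alpha+\nu\rho^2\beta)w-\rho^2C^2=0$$
has a solution $w\in\mathbb R(b_1,b_2)$. By the rational root theorem, $w$ is a polynomial dividing $C^2$. Its degree is at most one, since otherwise the first term would have higher degree than all the others. As $C$ is irreducible over $\mathbb R$, $w$ must be a nonzero constant. Setting $b_1=b_2=0$ gives a contradiction. Hence $P$ is irreducible.

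*The Galois group.* The polynomial $P_\infty$ is the specialization of $b_1^{-3}P$ at $1/b_1=0$. It is separable and has the same degree, so its Galois group embeds as a permutation group in that of $P$. This subgroup fixes one root, and it acts on the other four as the monodromy group of the degree-four rational map $A/\omega^2$.

A solvable transitive subgroup of $\mathfrak S_5$ lies in the affine group of $\mathbb F_5$, whose point stabilizers are cyclic of order four. If $P$ were solvable, $A/\omega^2$ would therefore be a cyclic cover of the projective line. It would then equal $\xi^4$ up to fractional linear transformations, and all its ramification indices would be one or four. But it has two double poles.

Thus the Galois group of $P$ is unsolvable and contains $\mathfrak A_5$. Observations (i) and (ii) complete the proof. ∎
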